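# Error Bounds for Adaptive Batch Active Learning: A Short Feature-Space Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adachi et al. (2024) select batches for active learning with a linear program. They prove that the batch retains its expected reward and its quadrature accuracy when points are rejected at random. Their accuracy proof estimates two quadratic forms and imports a positivity result for the Nyström residual kernel. We give a shorter proof that needs neither the quadratic forms nor the positivity result. We write the quadrature error as a sum of three vectors, one for each term of the bound, and apply the triangle inequality once. The proof is self-contained, keeps the original assumptions and constants, and directly bounds the expected worst-case error.

## 1 Introduction

Batch active learning requests several labels at once. A useful batch represents the candidate pool with few points, and it should remain useful when some queries fail because they violate an unknown constraint.

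AdaBatAL (Adachi et al., 2024) treats this as a kernel quadrature (KQ) problem. A linear program (LP) reweights the pool so that at most $n$ points remain and a few test functions keep nearly the same means. The main theorem of that paper, its Proposition 1, gives two guarantees. The batch earns at least the expected reward of the pool, and its expected integration error on a function $f$ is at most
$$(\epsilon_{\rm vio}K_{\max}+2\epsilon_{\rm nys}+\epsilon_{\rm LP})\,\|f\|.$$
The three terms account for rejection, low-rank approximation and the tolerance of the LP.

The original proof obtains the last two terms by squaring the error. This introduces pairwise interactions between candidates, which must then be bounded using only the diagonal of the residual kernel. We instead estimate the error vector itself, so these interactions never appear.

**Contributions**

1. **Short proof.** The error bound follows from one orthogonal expansion and one triangle inequality.
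2. **No imported lemmas.** We use only the reproducing property and elementary linear algebra. We also prove the sparsity step, for which the original appeals to the simplex method.
3. **Full strength.** Both guarantees are proved with their original constants. The error bound holds for every feasible point of the LP, with the supremum over $f$ inside the expectation.

## 2 Background

**Reproducing kernels.** Let $K$ be a real positive semi-definite kernel on a set $\mathcal X$, and let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. The reproducing property says that $f(x)=\langle f,K(\cdot,x)\rangle$ for all $f\in\mathcal H$. In particular, $\|K(\cdot,x)\|^2=K(x,x)$.

**Kernel quadrature.** For real coefficients $a_i$, the reproducing property gives
$$\sum_i a_if(x_i)=\Big\langle f,\ \sum_i a_iK(\cdot,x_i)\Big\rangle. \tag{1}$$
By Cauchy–Schwarz, comparing two quadrature rules therefore reduces to bounding the norm of one vector.

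## 3 Guarantees for Adaptive Batches

### 3.1 Problem Setting

We are given candidates $x_1,\dots,x_N\in\mathcal X$ with weights $v_i\ge0$ summing to one. We are also given a reward $g:\mathcal X\to\mathbb R$, an acceptance probability $q:\mathcal X\to[0,1]$, a maximum batch size $n\ge3$ and a tolerance $\epsilon_{\rm LP}\ge0$.

A weight vector $w\in\mathbb R^N$ selects the batch of points with $w_i\neq0$. Let $\xi_i\in\{0,1\}$ indicate that $x_i$ is accepted, with $\mathbb E\xi_i=q(x_i)$. The $\xi_i$ need not be independent. The pool and the accepted batch define the rules
$$\mu(f):=\sum_{i=1}^N v_if(x_i),\qquad \tilde Q(f):=\sum_{i=1}^N\xi_iw_if(x_i).$$
Adachi et al. write these as $\mathbf w_{\rm cand}^\top f(\mathbf X_{\rm cand})$ and $\tilde{\mathbf w}_{\rm batch}^\top f(\tilde{\mathbf X}_{\rm batch})$.

### 3.2 Nyström Approximation

Fix landmarks $z_1,\dots,z_M\in\mathcal X$ with $M\ge n-2$. Let $u_1,\dots,u_M$ be orthonormal eigenvectors of $G=(K(z_a,z_b))_{a,b}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M\ge0$. Put $J:=\{j\le n-2:\lambda_j>0\}$. The test functions and the Nyström kernel are
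$$\varphi_j:=\sum_{a=1}^M (u_j)_aK(\cdot,z_a),\qquad K_0(x,y):=\sum_{j\in J}\lambda_j^{-1}\varphi_j(x)\varphi_j(y). \tag{2}$$

Section 3.3 of Adachi et al. displays $K_0$ with $n-1$ terms, whereas their LP and their proof use $n-2$. Definition (2) is the kernel used in their proof. Section 5 below shows that the error bound would be false with $n-1$ terms.

### 3.3 Linear Programming Formulation

The batch weights maximize $R(w):=\sum_i w_i\,g(x_i)q(x_i)$ subject to

$$\Big|\sum_i(w_i-v_i)\varphi_j(x_i)\Big|\le\epsilon_{\rm LP}\sqrt{\frac{\lambda_j}{n-2}}\qquad(1\le j\le n-2), \tag{C1}$$

$$\sum_i(w_i-v_i)\,q(x_i)\ge0, \tag{C2}$$

$$w\ge0,\qquad \sum_iw_i=1, \tag{C3}$$

$$w\text{ has at most }n\text{ nonzero entries}. \tag{C4}$$

Following the source, we call this problem the LP even though it includes (C4).

### 3.4 Error Bounds

Define
$$\epsilon_{\rm vio}:=1-\mu(q),\qquad K_{\max}:=\max_iK(x_i,x_i)^{1/2},\qquad \epsilon_{\rm nys}:=\max_i|K(x_i,x_i)-K_0(x_i,x_i)|^{1/2}.$$

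**Proposition 1.** *The LP has an optimal solution. Every optimal solution satisfies*
$$\mathbb E\,\tilde Q(g)\ge\mu(gq) \tag{3}$$
*and, for all $f\in\mathcal H$,*
$$\mathbb E\,|\tilde Q(f)-\mu(f)|\le(\epsilon_{\rm vio}K_{\max}+2\epsilon_{\rm nys}+\epsilon_{\rm LP})\,\|f\|. \tag{4}$$
*Moreover, every feasible $w$ satisfies*
$$\mathbb E\sup_{\|f\|\le1}|\tilde Q(f)-\mu(f)|\le\epsilon_{\rm vio}K_{\max}+2\epsilon_{\rm nys}+\epsilon_{\rm LP}. \tag{5}$$

Inequalities (3) and (4) are Proposition 1 of Adachi et al. (2024). Appendix A contains the complete proof, in which the three terms arise as follows.

1. **Rejection** removes expected mass at most $\epsilon_{\rm vio}$ from feature vectors $K(\cdot,x_i)$ of length at most $K_{\max}$.
2. **Projection** onto the test functions moves each feature vector by at most $\epsilon_{\rm nys}$. This cost is paid once for the pool and once for the batch.
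3. **Tolerance** allows the two projected means to differ by at most $\epsilon_{\rm LP}$.

## 4 Related Work

**The original proof.** The simplest earlier proof of the full statement that we know is Appendix A of Adachi et al. (2024). Our treatment of the reward and of rejection follows theirs, with the sparsity step written out. The simplification is in the rest of the argument.

| Step | Adachi et al. (2024) | This paper |
|---|---|---|
| Express the error | Cited Gram-matrix formula for its square | Reproducing property |
| Show $K-K_0$ is positive semi-definite | Cited from Hayakawa et al. (2022) | Not needed |
| Bound off-diagonal entries of $K-K_0$ | Deduced from that positivity | Not needed |
| Bound the residual part | Quadratic form over all pairs of candidates | Triangle inequality |
| Bound the low-rank part | Second quadratic form | Length in orthonormal coordinates |
| Combine | Add squares, take a root, add rejection | The same triangle inequality |

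The imported positivity result comes from the proof of Corollary 4 in Hayakawa et al. (2022). That proof passes through the untruncated Nyström kernel and identifies its pseudo-inverse formula with a projection. We do not need this intermediate kernel.

**Kernel quadrature.** The tools we use are known, and our contribution is the shorter route through them. The factor 2 for positive rules is classical (see Novak, 1986). Hayakawa et al. (2022) bound the error of convex rules that match the test functions exactly. Hayakawa et al. (2023, Lemma 1 and the text after it) identify $K(x,x)-K_0(x,x)$ as a squared projection residual, a fact we rederive in (6). Chatalic et al. (2022) project mean embeddings onto Nyström subspaces.

The result closest to our last two terms is Proposition 5 of Hayakawa (2026). It truncates the Mercer feature map and bounds the error by twice the mean residual norm plus a tolerance. It requires the residual norm to be approximately matched as an extra test function, and it involves neither rejection nor reward.

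**Recombination.** Our sparsity argument is the standard elimination step behind Carathéodory's theorem. Algorithm 1 of Hayakawa et al. (2022) uses the same choice of sign to preserve one additional inequality.

## 5 Examples

Three examples show that none of the coefficients in (4) can be lowered. In each, $n=N=M=3$ and the landmarks are the candidates.

**Rejection.** Take $K\equiv1$, constant $q$ and $\epsilon_{\rm LP}=0$. Then $K_0=K$. The unit-norm function $f\equiv1$ has expected error $1-q=\epsilon_{\rm vio}K_{\max}$.

**Nyström approximation.** Take $K(x,y)=x^\top y$ on $\mathbb R^2$, with candidates $(2,0)$, $(0,1)$ and $(0,-1)$. Let $v=(0,0,1)$, $q\equiv1$ and $\epsilon_{\rm LP}=0$, and let $g$ be the indicator of the second candidate. The eigenvalues are $4,2,0$, and $K_0(x,y)$ is the product of the first coordinates, so $\epsilon_{\rm nys}=1$. The unique optimum is $w=(0,1,0)$. The second coordinate function has norm one and error $2=2\epsilon_{\rm nys}$.

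If $K_0$ had $n-1=2$ terms here, it would equal $K$ and the right side of (4) would vanish. This is why (2) must stop at $n-2$.

**Tolerance.** Take $K(x,y)=xy$ on $\mathbb R$, with candidates $0,\frac12,1$. Let $v=(1,0,0)$, $q\equiv1$, $g(x)=x$ and $\epsilon_{\rm LP}\le1$. Then $K_0=K$, and (C1) reads $|\sum_iw_ix_i|\le\epsilon_{\rm LP}$. Every optimum attains equality, so the unit-norm function $f(x)=x$ has error $\epsilon_{\rm LP}$.

## 6 Discussion and Limitations

The shorter proof loses no precision. The last two vectors in (7) are orthogonal, so $2\epsilon_{\rm nys}+\epsilon_{\rm LP}$ can be replaced by $(4\epsilon_{\rm nys}^2+\epsilon_{\rm LP}^2)^{1/2}$. This recovers the sharper intermediate estimate in the original proof.

The eigendecomposition enters only through the identity $u_j^\top Gu_l=\lambda_j\delta_{jl}$. The result therefore also covers approximate eigenpairs obtained by diagonalizing the compression of $G$ to a subspace. It does not cover arbitrary inexact eigenpairs. As in the source, the error is measured against the finite pool, and $q$ is taken to be the true acceptance probability.

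## Appendix A: Proof of Proposition 1

**Reward.** Let $A$ be the $n\times N$ matrix whose rows list the values of $1,q,\varphi_1,\dots,\varphi_{n-2}$ at the candidates. Among all $y\ge0$ with $Ay=Av$ and $R(y)\ge R(v)$, of which $v$ is one, choose $y$ with the smallest support.

If this support had more than $n$ elements, it would carry some $d\ne0$ with $Ad=0$. Changing sign if necessary, we may assume $R(d)\ge0$. Since $\sum_id_i=0$, some entry of $d$ is negative. Increasing $t$ from zero until a positive entry of $y+td$ first vanishes would then give a smaller support, a contradiction.

Thus $y$ is feasible. The feasible set is compact, so an optimum exists, and every optimum $w$ satisfies
$$\mathbb E\,\tilde Q(g)=R(w)\ge R(y)\ge R(v)=\mu(gq).$$
This is (3).

**Error.** Let $w$ be any feasible point. Since $\langle\varphi_j,\varphi_l\rangle=u_j^\top Gu_l=\lambda_j\delta_{jl}$, the functions $e_j:=\varphi_j/\sqrt{\lambda_j}$, $j\in J$, are orthonormal. The vector $k_i:=K(\cdot,x_i)$ has coefficients $\langle k_i,e_j\rangle=e_j(x_i)$, so Pythagoras' theorem gives
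$$k_i=\sum_{j\in J}e_j(x_i)\,e_j+r_i,\qquad \|r_i\|^2=K(x_i,x_i)-K_0(x_i,x_i)\le\epsilon_{\rm nys}^2. \tag{6}$$

By (1), $\tilde Q(f)-\mu(f)=\langle f,h\rangle$ with $h:=\sum_i(\xi_iw_i-v_i)k_i$. By (6),
$$h=\sum_i(\xi_i-1)w_i\,k_i\;+\;\sum_i(w_i-v_i)\,r_i\;+\;\sum_{j\in J}\Big[\sum_i(w_i-v_i)e_j(x_i)\Big]e_j. \tag{7}$$

- The first vector has expected norm at most $K_{\max}\sum_iw_i(1-q(x_i))\le\epsilon_{\rm vio}K_{\max}$, by (C2) and (C3).
- The second has norm at most $\sum_i(w_i+v_i)\,\epsilon_{\rm nys}=2\epsilon_{\rm nys}$, by (C3).
- The third has at most $n-2$ orthonormal coordinates, each of absolute value at most $\epsilon_{\rm LP}/\sqrt{n-2}$ by (C1). Its norm is therefore at most $\epsilon_{\rm LP}$.

The triangle inequality gives $\mathbb E\|h\|\le\epsilon_{\rm vio}K_{\max}+2\epsilon_{\rm nys}+\epsilon_{\rm LP}$. Since $|\langle f,h\rangle|\le\|f\|\,\|h\|$, both (4) and (5) follow. $\blacksquare$
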